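# On Remembering 'Why?' and 'Why Not?' Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abductive ('Why?') and contrastive ('Why Not?') explanations of a prediction are minimal hitting sets of each other. This duality allows all $N$ explanations to be listed with about $N$ calls to the model, provided that each one is stored as a blocking clause. This paper proves that the storage is necessary. For every $\varepsilon>0$, an algorithm with $S\le N^{1-\varepsilon}$ bits of memory needs $N^{2-\varepsilon}/S$ calls, even on classifiers with $O(\log N)$ features. The bound is unconditional, and it allows randomness, repeated outputs and unlimited computation between calls. It loses only a factor $w$ when a call is an arbitrary SAT or MaxSAT query over $w$ copies of the model, as long as $Sw\le N^{1-\varepsilon}$. In particular, polynomially many calls per explanation require exponential memory.

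## 1 Introduction

A prediction of a machine learning model can have many explanations, and it is often useful to list them all. An abductive explanation (AXp) is a minimal set of feature values that forces the prediction. A contrastive explanation (CXp) is a minimal set of features whose values can be changed so as to alter it. Ignatiev, Narodytska, Asher and Marques-Silva [9] proved that each family consists of the minimal hitting sets of the other, and derived an enumeration algorithm (their Algorithm 2). With $n$ features and $N$ explanations in total, it makes $O(nN)$ calls to the model. It also keeps $O(nN)$ bits of blocking clauses, and $N$ can be exponential in $n$.

The same scheme is used for enumerating minimal unsatisfiable subsets [11], in data mining [7], and for the joint generation of the minimal true and maximal false sets of a monotone function [1, 8]. In the last setting $N$ evaluations are necessary, so the number of calls is nearly optimal [7]. The running time of the hitting set step is also well understood. It is quasi-polynomial [4, 15], and cannot be polynomial under the Exponential Time Hypothesis [10].

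Much less is known about memory. Duality can be tested in small working space when the two lists are supplied as read-only input [6], but an enumerator has no such input unless it stores the lists itself. Whether exponential space helps to achieve polynomial delay is a general question in enumeration complexity [14]. We know of no earlier bound showing that joint generation with less memory needs more calls.

This paper proves the tradeoff

$$\text{calls}\times\text{memory}\times\text{copies of the model per call}\ \ge\ N^{2-\varepsilon}$$

whenever the product of the last two factors is at most $N^{1-\varepsilon}$. Thus every polynomial saving in the memory of Algorithm 2 of [9] is paid for, essentially in full, by additional calls. This holds even if only the AXps have to be reported.

It is easy to hide information from an enumerator, but each hiding place normally creates another explanation, and so increases $N$ as much as it increases the cost. Our classifiers share the hiding places. They contain a table of slightly more than $S$ secret values, each costing about $N/S$ calls to find. Nearly $N$ AXps each display a few of these values, arranged so that every order of enumeration keeps needing values that have been forgotten.

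The proof uses three known tools: the division of a computation into segments, due to Borodin and Cook [3]; a reconstruction argument in the style of Gennaro and Trevisan [5]; and the encoding of a bit by two monotone features, as used for example in [12]. Memory–query tradeoffs of a similar spirit are known in convex optimization [2, 13].

## 2 Preliminaries

**Classifiers and Explanations.** We consider two-class classifiers on $n$ features with domain $\{0,1,2\}$. The instance to be explained is $(0,\dots,0)$. A *counterexample* is a point whose prediction differs from that of the instance. For a point $x$, let $A(x)=\{j:x_j=0\}$ be the set of features on which it agrees with the instance.

A set $X$ of features is *sufficient* if no counterexample $x$ has $X\subseteq A(x)$. The AXps are the minimal sufficient sets. The CXps are the complements of the maximal insufficient sets. The *number of explanations* counts both kinds. Logarithms are in base 2.

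**Calls and Memory.** The model is accessed through a solver, which we make very powerful.

**Definition 1 (Call).** A *test* is a sequence of at most $w$ assertions. Each assertion is either *positive* ("$x$ is a counterexample") or *negative* ("$x$ is not a counterexample"), for a specified point $x$. A *call of width $w$* is a finite list of tests. Its answer is the position of the first test whose assertions all hold, or $\infty$ if there is none.

The list may be arbitrarily long. Checking whether $X$ is sufficient, and obtaining a counterexample if it is not, is one call of width 1: list all points $x$ with $X\subseteq A(x)$. More generally, take a formula with $w$ copies of the model, and with arbitrary constraints and an arbitrary objective on their inputs, their outputs and any auxiliary variables. Finding an optimal solution is one call of width $w$: list the admissible assignments in order of preference. Only the internals of the model are hidden.

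**Definition 2 (Enumerator).** An *$(S,w,T)$-enumerator* runs for $T$ steps and carries a state of $S$ bits from each step to the next, starting from a fixed state. In each step it makes one call of width $w$, reports any number of sets, and updates its state. It has free access to the step number and to a random string, and the computation within a step is unrestricted. Reported sets cannot be read back. The enumerator *succeeds* if the reported sets are exactly the AXps, in any order and with repetitions allowed.

In these terms, Algorithm 2 of [9] is an $(O(nN),1,O(nN))$-enumerator.

**Running Example.**

*Example 1.* Represent a one-bit key by features $a_0,a_1$ and a one-bit value by features $p_0,p_1$. Consider the table $\{0\mapsto1,\ 1\mapsto0\}$, and a classifier whose sufficient sets are described by

$$a_0a_1\ \lor\ p_0p_1\ \lor\ a_0p_1\ \lor\ a_1p_0 .$$

The four terms are the AXps. The first two do not depend on the table, and the last two display its entries. The maximal insufficient sets are the wrong guesses $\{a_0,p_0\}$ and $\{a_1,p_1\}$. With longer values an entry becomes harder to find, but every wrong guess still contributes a CXp.

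## 3 Memory vs. Calls

Fix $\varepsilon\in(0,1)$. Throughout, $N$ is sufficiently large in terms of $\varepsilon$, and $S,w$ are positive integers with $Sw\le N^{1-\varepsilon}$.

### 3.1 Defining the Hard Classifiers

**Parameters.** Put $d=\lceil 11/\varepsilon\rceil$ and $r=2d+1$. Let $Q=2^\ell$ be the largest power of two with $Q^{d+2}\le N$. Then $N\le Q^{d+3}$ and $Q^{11}\le N^\varepsilon$. Let $B=Q^{s-1}$ be the least power of $Q$ exceeding $S$, so that $s\ge2$ and $S<B\le QS$. Define

$$K=Q^s,\qquad R=Q^d,\qquad P=R/K,\qquad \lambda=\left\lfloor \frac{P}{wQ^2}\right\rfloor .$$

There will be $K$ possible keys and $P$ possible values, and $\lambda$ will be a lower bound on the cost of each of $R$ special AXps. We have

$$\frac{P}{wQ^2}=\frac{Q^{d-3}}{Bw}\ \ge\ \frac{N}{Q^7Sw}\ \ge\ Q^4 .$$

Hence $s<d$, $\lambda\ge1$ and $\lambda\ge N/(Q^8Sw)$. Since $R\ge N/Q^3$,

$$R\lambda\ \ge\ \frac{N^2}{Q^{11}Sw}\ \ge\ \frac{N^{2-\varepsilon}}{Sw}. \tag{1}$$

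**Tables.** A *slot* is a pair $(i,a)\in[r]\times[K]$. A *table* $g$ is a partial map from slots to $[P]$, identified with its set of *entries* $(i,a,p)$. It is *full* if it is defined on every slot. A word $\gamma\in[K]^r$ *uses* the slots $(1,\gamma_1),\dots,(r,\gamma_r)$.

**Proposition 1.** *There is a set $\Gamma\subseteq[K]^r$ of $R$ words such that any $B$ of them together use at least $B$ slots.*

*Proof.* Draw $R$ words independently and uniformly. Two of them coincide with probability at most $R^2/K^r\le1/Q$. Given a set of $B$ slots, a random word uses only slots of that set with probability at most $(B/K)^r=Q^{-r}$. So the probability that some $B$ of the words fit inside some set of $B$ slots is at most

$$R^B(rK)^BQ^{-rB}\le(r/Q)^B .$$

The two bounds sum to less than 1. □

Fix such a set $\Gamma$. The enumerator may know it.

**Features.** There are $r$ *groups*, each with $d\ell$ bit *positions*. The first $s\ell$ positions of a group hold a key in $[K]$, and are divided into $s$ *digits* of $\ell$ positions each. The remaining positions hold a value in $[P]$. Each position $j$ has two features, $(j,0)$ and $(j,1)$. This gives $n=2rd\ell\le2r\log N$ features.

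Let $X$ be a set of features and $J$ a set of positions.

- $X$ is *doubled* on $J$ if it includes both features of some position in $J$.
- $X$ *contains* a string $z\in\{0,1\}^J$ if it includes $(j,z_j)$ for all $j\in J$.
- $X$ *spells* $z$ if it contains $z$ and is not doubled on $J$.

If $X$ spells $(a,p)$ on group $i$, we also say that it spells the triple $(i,a,p)$.

**Definition 3 (Table Predicate).** For a table $g$, let $F^g=F_0\land F_1^g\land\dots\land F_r^g$, where:

- $F_0(X)$ holds if there is $\gamma\in\Gamma$ such that, on every digit, $X$ is doubled or contains the corresponding digit of $\gamma$;
- $F_i^g(X)$ holds if $X$ is doubled on group $i$, or contains $(a,p)$ on group $i$ for some entry $(i,a,p)\in g$.

Each $F_i^g$ is a larger copy of Example 1. The predicate $F^g(X)$ is monotone in both $X$ and $g$, and it holds for the set of all features. Moreover, if $h\subseteq g$, then

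$$F^g(X)\land\neg F^h(X)\quad\Longrightarrow\quad X\text{ spells an entry of }g\setminus h. \tag{2}$$

Indeed, some $F_i^h(X)$ fails while $F_i^g(X)$ holds. So $X$ is not doubled on group $i$, and there it contains an entry of $g\setminus h$.

**Definition 4 (Hard Classifier).** Let $\omega$ assign to every set $X$ of features a point $\omega(X)$ with $A(\omega(X))=X$. The counterexamples of the classifier $\kappa_{g,\omega}$ are the points $\omega(X)$ for which $F^g(X)$ is false. In the *hard distribution*, $g$ is a uniformly random full table, and each $\omega(X)$ is chosen independently and uniformly among its $2^{n-|X|}$ possibilities.

By monotonicity, $X$ is sufficient for $\kappa_{g,\omega}$ exactly when $F^g(X)$ holds. The explanations therefore do not depend on $\omega$, whose only purpose is to neutralize negative assertions.

For a full table $g$ and $\gamma\in\Gamma$, let $X_\gamma$ be the set that spells $(\gamma_i,g(i,\gamma_i))$ on every group $i$. It satisfies $F^g$, and removing any feature of group $i$ falsifies $F_i^g$. So the sets $X_\gamma$ are $R$ distinct AXps. We call them *pure*.

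### 3.2 Counting AXps & CXps

**Proposition 2.** *For every full table $g$, the classifier $\kappa_{g,\omega}$ has at most $N$ explanations.*

*Proof.* There are $rs\le rd$ digits in all.

*AXps.* Let $X$ be an AXp, and let $\gamma$ witness $F_0(X)$. Select a subset of $X$ as follows.

- On each digit, keep the two features of one doubled position if there is one. Otherwise keep the digit of $\gamma$.
- If no digit of group $i$ is doubled, then $X$ spells the key $\gamma_i$. By $F_i^g(X)$, on the value positions $X$ is doubled or contains $g(i,\gamma_i)$. Keep one doubled position or that value, respectively.

The selected subset satisfies $F^g$, so it equals $X$. Hence the number of AXps is at most

$$R\,(\ell+1)^{rd}(d\ell+1)^r .$$

*CXps.* A maximal set falsifying $F^g$ is a maximal set falsifying one of its conjuncts. We count these for each conjunct. Call a position *empty* if $X$ includes neither of its features. On $m$ positions there are at most $(m+1)2^m$ sets that are not doubled and have at most one empty position.

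Let $X$ be a maximal set falsifying $F_i^g$, with $i\ge1$. It includes all features outside group $i$ and is not doubled on group $i$. It has at most one empty position, since filling one of two empty positions would leave $F_i^g$ false. This gives at most $(d\ell+1)R$ sets for each $i$.

Let $X$ be a maximal set falsifying $F_0$. It includes all features of the value positions and all features of every digit on which it is doubled. Let $U$ be the set of the other digits, which is nonempty, and pick $\delta\in U$. As before, $\delta$ has at most one empty position. By maximality, adding all features of $\delta$ makes $F_0$ true. So there is a single $\gamma\in\Gamma$ whose digits $X$ spells throughout $U\setminus\{\delta\}$. The set $X$ is determined by $U$, $\delta$, $\gamma$ and its restriction to $\delta$. This gives at most $2^{rd}\cdot rd\cdot R\cdot(\ell+1)Q$ sets.

The total is at most $RQ$ times a polynomial in $\ell$ that depends only on $\varepsilon$. As $Q=2^\ell$ is large, it is at most $RQ^2\le N$. □

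### 3.3 Relating Memory & Calls

We first show that entries are expensive to find, even with unlimited memory. This needs an argument, because the answer to a single call can depend on the whole table.

**Proposition 3.** *Consider a deterministic procedure that makes $t=B\lambda$ adaptive calls of width $w$ and then names a set $E$ of $B$ triples. Under the hard distribution, $\Pr[E\subseteq g]\le2\cdot8^{-B}$.*

*Proof.* Say that a run *wins* if $E\subseteq g$.

*Clean runs.* Call a set $X$ *exposed* if $F^g(X)$ holds and there is a group on which $X$ is not doubled. An exposed set omits at least $d\ell$ features, so there are at least $R$ possibilities for $\omega(X)$. A run is *clean* if no test selected by an answer has a negative assertion about a point $\omega(X)$ with $X$ exposed.

Condition on $g$ and on the points $\omega(X)$ with $F^g(X)$ false. This determines the classifier, and hence the run, while the points $\omega(X)$ with $X$ exposed remain uniform. The selected tests make at most $tw\le BP/Q^2\le R/2$ assertions. An assertion about $x$ violates cleanliness only if $A(x)$ is exposed and $\omega(A(x))=x$, which has probability at most $1/R$. Therefore

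$$\Pr[\text{win}]\le2\Pr[\text{win and clean}]. \tag{3}$$

*Calls on a partial table.* Now fix $\omega$, and let $g$ be a full table whose run wins and is clean. Let $h$ be any table with $g\setminus E\subseteq h\subseteq g$. Every counterexample of $\kappa_{g,\omega}$ is a counterexample of $\kappa_{h,\omega}$. By (2), every additional counterexample is a point $\omega(X)$ where $X$ is exposed and spells an entry of $g\setminus h$.

Take a call of the run. Let $u$ be its true answer and $u'$ its answer under $\kappa_{h,\omega}$. If $u$ is finite, then test $u$ also holds under $\kappa_{h,\omega}$: its positive assertions hold by inclusion, and its negative assertions hold by cleanliness. So $u'\le u$ in all cases.

Suppose that $u'<u$. Then test $u'$ holds under $\kappa_{h,\omega}$ and fails under $\kappa_{g,\omega}$. Its negative assertions hold under both classifiers. So one of its positive assertions concerns an additional counterexample $x$, and $A(x)$ spells an entry of $g\setminus h$. Given $h$ and the call, this entry is identified by the index of the assertion in $[w]$ and the index of the group in $[r]$.

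*Encoding the table.* We describe $g$ by $g\setminus E$ and a sequence of *hints* in $[t]\times[w]\times[r]$. Start with $h=g\setminus E$ and go through the calls $j=1,\dots,t$. While $u'\ne u$ for call $j$, record $j$ together with the two indices above, and add the identified entry to $h$. Each hint adds a new element of $E$, so there are at most $B$ hints.

This description determines $g$. A decoder starts with $h=g\setminus E$ and simulates the procedure. At call $j$ it processes the hints numbered $j$ in order, each time computing $u'$ and adding the indicated entry to $h$. Once these hints are exhausted, the answer under $\kappa_{h,\omega}$ is the true answer, and the simulation continues with it. At the end the procedure names $E$, which completes $g$.

*Counting.* There are at most $\binom{rK}{B}P^{rK-B}$ choices of $g\setminus E$. The call numbers of the hints are nondecreasing, so there are at most $\binom{t+B}{B}(rw)^B$ hint sequences. There are $P^{rK}$ full tables. Hence, for every $\omega$,

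$$\Pr_g[\text{win and clean}]\le\binom{rK}{B}\binom{t+B}{B}\Big(\frac{rw}{P}\Big)^B\le\Big(erQ\cdot2e\lambda\cdot\frac{rw}{P}\Big)^B\le\Big(\frac{2e^2r^2}{Q}\Big)^B\le8^{-B}.$$

Together with (3), this proves the claim. □

We can now prove the main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $N$ be sufficiently large, let $n\ge c\log N$, and let $S,w$ be positive integers with $Sw\le N^{1-\varepsilon}$. There is a distribution over classifiers with $n$ three-valued features, each having at most $N$ explanations, on which every $(S,w,T)$-enumerator with*

$$T\le\frac{N^{2-\varepsilon}}{Sw}$$

*succeeds with probability at most $1/N$.*

*Proof.* Take $c=2r$ and use the hard distribution. The classifier ignores any surplus features, which changes neither its explanations nor the power of a call. Proposition 2 bounds the number of explanations.

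It suffices to prove the bound for each fixed random string. By (1), we may add idle steps until there are exactly $R\lambda$ steps. Divide them into $R/B$ segments of $B\lambda$ steps.

For each segment and each of the $2^S$ states, define a procedure as follows. It runs the segment from that state and collects all triples spelled by the reported sets. It names the lexicographically first $B$ of them, or $B$ fixed triples if there are fewer. These procedures do not depend on the classifier, so Proposition 3 applies to each.

Suppose that the enumerator succeeds. Every reported set is sufficient, so every triple that it spells is an entry of $g$. All $R$ pure AXps are reported, so some segment reports at least $B$ distinct ones. By Proposition 1, these spell at least $B$ distinct entries. Hence the procedure for that segment and its actual starting state wins.

By the union bound, and since $S<B$, $B\ge Q$ and $N\le Q^{d+3}$, the probability of success is at most

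$$\frac RB\cdot2^S\cdot2\cdot8^{-B}\ \le\ N\,4^{-Q}\ \le\ \frac1N .\qquad\square$$

**Corollary 1.** *Let $0\le\alpha<\beta\le1$. No algorithm lists the AXps of every classifier with at most $N$ explanations, with probability at least $1/2$, using $\mathrm{poly}(n)\,N^{1+\alpha}$ calls of width $\mathrm{poly}(n)$ and $\mathrm{poly}(n)\,N^{1-\beta}$ bits of memory.*

*Proof.* Apply Theorem 1 with $\varepsilon<\beta-\alpha$ and $n=\lceil c\log N\rceil$. For large $N$ we have $Sw\le N^{1-\varepsilon}$ and $TSw\le N^{2-\varepsilon}$. □

With $\alpha=0$, matching the number of calls of Algorithm 2 of [9], up to a factor $\mathrm{poly}(n)$, requires memory $N^{1-\beta}$ for every $\beta>0$. For fixed $\beta<1$, this is $2^{\Omega(n)}$ on the hard classifiers. With $\beta=1$, polynomial memory requires a nearly quadratic number of calls.

**Corollary 2.** *If calls make only positive assertions, then Theorem 1 holds for monotonic classifiers with Boolean features. In particular, it holds for the joint generation of a monotone Boolean function from membership queries.*

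*Proof.* Let $\omega(X)$ be the unique point $x\in\{0,1\}^n$ with $A(x)=X$. The resulting classifier is monotonic. Every run is now clean, and the rest of the proof applies to any fixed $\omega$. A membership query is a call with a single positive assertion. □

**Discussion.** The calls made by the algorithms of [9] only search for counterexamples, so they are covered by Corollary 2. The restriction to positive assertions in that corollary is necessary. For a monotonic Boolean classifier, the statement "$X$ is an AXp" is a test with one negative assertion and at most $n$ positive ones. A single such call then finds the lexicographically next AXp, and $O(n)$ bits of memory suffice. Theorem 1 shows that this shortcut disappears for general classifiers.

The results concern access to the model through calls. The hard classifiers are large, and nothing is claimed about algorithms that inspect the internals of a small model.

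## 4 Conclusions

This paper shows that the blocking clauses of duality-based enumeration cannot be replaced by any substantially smaller data structure. With $O(nN)$ bits, $O(nN)$ calls suffice. With $S\le N^{1-\varepsilon}$ bits, $N^{2-\varepsilon}/S$ calls of width 1 are necessary. This determines, up to a factor $N^{\varepsilon}\,\mathrm{poly}(n)$, the memory needed for enumeration with a near-linear number of calls. The paper does not give a matching upper bound for small memories, and it leaves open whether polynomial memory forces a number of calls that is superpolynomial in $N$.
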